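# Online Learning with Feedback Graphs Without Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online learning with time-varying feedback graphs that are never revealed, as in Cohen, Hazan and Koren (2016), and drop the requirement that every action can be observed. The best action is then out of reach, so we ask for the regret against the $k$-th best. For stochastic losses we determine the minimax exponent for every family of graphs and every $k$. The three known rates extend to an infinite sequence $T,T^{2/3},T^{4/7},T^{8/15},\dots,\sqrt T$, indexed by a simple graph parameter, and one algorithm attains them all without knowing the graphs. If the only promise is that the independence numbers are at most $\alpha$, then for each fixed $r$ the minimax regret against rank $r\alpha+1$ is $\widetilde\Theta\big(\alpha(T/\alpha)^{1/(2-2^{-r})}\big)$. For undirected graphs the new rates disappear. For adversarial losses, the regret can be linear even against the median action.

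## 1 Introduction

In online learning, a learner repeatedly picks one of $K$ actions and incurs its loss. Mannor and Shamir (2011) proposed describing what she sees by a directed graph, in which an edge $u\to v$ means that playing $u$ reveals the loss of $v$. Alon et al. (2015) showed that every graph falls into one of three classes. Over $T$ rounds, the regret against the best action is of order $\sqrt T$ for strongly observable graphs, $T^{2/3}$ for weakly observable graphs, and $T$ for unobservable graphs.

Cohen, Hazan and Koren (2016) let the graph change on every round and concealed it from the learner. For stochastic losses they obtained regret $\widetilde O(\sqrt{\alpha T})$ on strongly observable graphs with independence number at most $\alpha$, and $\widetilde O(K^{1/3}T^{2/3})$ on observable graphs.

Their sampling procedure, AlphaSample, makes little use of observability. As long as more than $\alpha$ actions await a sample, two of them are adjacent, and random play makes progress. Observability matters only for the last few actions. This raises a question: what does the independence number guarantee on its own?

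As an example, consider a firm that hires one of $K$ contractors each day. A contractor cannot credibly report on her own quality, but she can assess some of her peers. Who can assess whom is private and changes daily. Among any $\alpha+1$ contractors someone can assess someone else, yet perhaps nobody can assess the best one. The firm cannot hope to match the best contractor. It might still match the tenth best, and it would like to know how quickly.

### 1.1 Our contributions

We study the regret against the $k$-th best action.

First, we classify all feedback graphs for stochastic losses. We define a parameter $\rho_k(G)\in\{0,1,\dots,k,\infty\}$ and show that the minimax exponent of $T$ is $1/(2-2^{-\rho_k(G)})$. For $k=1$ this gives the three known classes. For larger $k$, new rates arise on very simple graphs. If each action reveals exactly the actions with a larger index, the regrets against ranks $1,2,3,4$ are of order $T,T^{2/3},T^{4/7},T^{8/15}$. The lower bound holds for a fixed, known graph, and the upper bound holds for hidden, changing graphs.

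Second, we answer the question above. Under the sole promise of independence number at most $\alpha$, every $\alpha$ ranks conceded improve the rate by exactly one step, with only logarithmic dependence on $K$. The bound $\widetilde O(\sqrt{\alpha T})$ returns at rank about $\alpha\log_2\log T$. For undirected graphs it returns already at rank $2\alpha$.

Finally, we show that with adversarial losses and hidden graphs, conceding even half of the actions leaves linear regret.

### 1.2 Additional related work

The bounds of Alon et al. (2015) have been refined for weakly observable graphs (Chen et al., 2021), short horizons (Kocák and Carpentier, 2023), random graphs (Esposito et al., 2022) and small losses (Zhang et al., 2026). These works compete with the best action, and their sublinear bounds require observability.

Our benchmark is the quantile regret of Chaudhuri et al. (2009). Bandits with several optimal actions were studied by Zhu and Nowak (2020) and de Heide et al. (2021). There the learner sees her own loss, so the exponent is $1/2$ for fixed $K$.

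The exponents $1/(2-2^{-r})$ are known from bandits with $r+1$ batches (Perchet et al., 2016; Gao et al., 2019), and we borrow the accuracy schedule of that literature. Our learner has no batch constraint. The closest precedent for an unconstrained learner is due to Lattimore (2022), who constructed a finite partial monitoring game whose Rustichini regret has exponent $4/7$. To our knowledge, no such rate was previously known for feedback graphs.

## 2 Setup and Main Results

Let $V=\{1,\dots,K\}$, $1\le k<K$ and $T\ge4$. The environment privately fixes directed graphs $G_1,\dots,G_T$ on $V$, with or without self-loops. On round $t$ the learner plays $v_t$ and sees only the pairs $(v,\ell_t(v))$ for which $v_t\to v$ is an edge of $G_t$.

In the *stochastic setting*, the vectors $\ell_t\in[0,1]^K$ are i.i.d., with arbitrary dependence between coordinates. Let $\mu(v)$ be the mean loss of $v$, and let $\mu_{(k)}$ be the $k$-th smallest mean, counted with multiplicity. The regret against rank $k$ is
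$$
\mathrm R_{T,k}=\mathbb E\sum_{t=1}^T\big(\mu(v_t)-\mu_{(k)}\big).
$$
We write $\mathrm R^\star_{T,k}(\mathcal G)$ for its minimax value when all graphs belong to a nonempty family $\mathcal G$. In the *adversarial setting*, the losses are an arbitrary fixed sequence and the benchmark is the $k$-th smallest cumulative loss.

The independence number is the largest size of a set with no edge between distinct members. A graph is *undirected* if its edge set is symmetric. It is *observable* if every vertex has an incoming edge. It is *strongly observable* if every vertex has a self-loop or edges from all other vertices, and *weakly observable* if it is observable but not strongly so. A tilde hides absolute constants and powers of $\log(KT)$.

**Definition.** A set $B\subset V$ is a *blind spot* of $G$ if some action $a\notin B$ has no edge into $B$. Its *depth* is the supremum of the lengths $j\ge 0$ of walks $u_0\to u_1\to\dots\to u_j$ with $u_1,\dots,u_j\in B$. Let $\rho_k(G)$ be the least depth of a blind spot of size $k$, or $\infty$ if there is none.

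Equivalently, $B$ has depth at most $r$ if and only if there is a labeling $h:B\to\{0,\dots,r\}$ such that every edge $u\to v$ with $v\in B$ satisfies
$$
h(v)\ge1,\qquad\text{and}\qquad h(u)<h(v)\ \text{ if }u\in B. \tag{1}
$$
In one direction, label $v$ by the length of the longest such walk ending at $v$. In the other, (1) forces $h(u_i)\ge i$ along every such walk.

Finally, let $\beta_r=1/(2-2^{-r})$ and $\beta_\infty=1/2$.

### 2.1 Main results

Our first result gives the exponent for every family of graphs.

**Theorem 1.** *Let $r=\min_{G\in\mathcal G}\rho_k(G)$. Then*
$$
\frac{T^{\beta_r}}{8(k+2)^4}\ \le\ \mathrm R^\star_{T,k}(\mathcal G)\ \le\ \widetilde O\big(K^2\,T^{\beta_r}\big).
$$
*The lower bound holds for a fixed, known graph. The upper bound is attained by an algorithm that knows neither $\mathcal G$ nor $r$.*

The next result removes the polynomial dependence on $K$. Let $\mathcal G_\alpha$ be the family of all graphs with independence number at most $\alpha$.

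**Theorem 2.** *Let $T\ge\alpha$, $r=\lfloor(k-1)/\alpha\rfloor$ and $d=(r+1)\alpha-k$. Then*
$$
\mathrm R^\star_{T,k}(\mathcal G_\alpha)=\widetilde O\big(\alpha\,(T/\alpha)^{\beta_r}\big).
$$
*If $K>(r+1)\alpha$, then $\min_{G\in\mathcal G_\alpha}\rho_k(G)=r$, so the exponent of $T$ is exact. In that case, also*
$$
\mathrm R^\star_{T,k}(\mathcal G_\alpha)=\widetilde\Omega\Big(\frac{d}{r+1}\,(T/\alpha)^{\beta_r}\Big).
$$

For fixed $r$, the two bounds match up to logarithms whenever $d=\Omega(\alpha)$. In particular, the upper bound is tight at $k=r\alpha+1$ for every $\alpha$, where the case $\alpha=1$ follows from Theorem 1.

**Theorem 3.** *For the undirected graphs in $\mathcal G_\alpha$ and any $k>\alpha$, the minimax regret is $\widetilde O\big(\sqrt{\alpha Tk/(k-\alpha)}\big)$. It is $\widetilde\Theta(\sqrt{\alpha T})$ when $2\alpha\le k\le K/2$ and $T\ge\alpha$.*

**Theorem 4.** *In the adversarial setting, every learner has worst-case regret at least*
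$$
\Big(1-\frac kK\Big)\frac T5-\sqrt{\frac{T\log k}{2}}
$$
*against rank $k$, even if all graphs are strongly observable and have independence number $1$.*

### 2.2 Discussion of the results

The value of $\rho_1(G)$ is $0$, $1$ or $\infty$ according to whether $G$ is unobservable, weakly observable or strongly observable. For the graph with $u\to v$ exactly when $u<v$, we have $\rho_k=k-1$.

Each level set of a labeling (1) is independent. Hence
$$
\rho_k(G)\ge\lfloor(k-1)/\alpha\rfloor\qquad\text{for all }G\in\mathcal G_\alpha. \tag{2}
$$
If $G$ is also observable, the label $0$ is unavailable and this bound rises by one. If $G$ is undirected, a blind spot of finite depth forms an independent set together with its action $a$. So in that case $\rho_k(G)\in\{0,1,\infty\}$, and $\rho_k(G)=\infty$ for $k\ge\alpha$.

The new exponents arise because observing an action costs as much as the gap of its observer. Suppose the learner can afford regret $X$. She can play an unexamined action $X$ times, and so estimate its out-neighbors to accuracy $X^{-1/2}$. Those that still look good can then be played $X^{3/2}$ times, which estimates their out-neighbors to accuracy $X^{-3/4}$, and so on. Each step may leave an independent set behind. The learner can continue as long as fewer than $k$ actions have been left behind.

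To record these accuracies, for $H\ge1$ and finite $r$ we set $X=H^{\beta_r}$ and $\epsilon_j=X^{2^{-j}-1}$. This sequence is nonincreasing and satisfies
$$
\epsilon_0=1,\qquad \epsilon_{j-1}=X\epsilon_j^2,\qquad \epsilon_r=X/H. \tag{3}
$$
Since $2^{-r-2}\le\beta_r-\frac12\le2^{-r-1}$, we also have
$$
H^{\beta_r}\le\sqrt{2H}\qquad\text{for }H\le T\text{ and }r\ge r_T:=\lceil\log_2\log_2T\rceil. \tag{4}
$$
Thus rank $\alpha r_T+1$ suffices for regret $\widetilde O(\sqrt{\alpha T})$. For fixed $\alpha$ and $c\in(0,1)$, rank $(1-c)\alpha\log_2\log T$ forces regret $\sqrt T\exp(\Omega(\log^cT))$.

Every stochastic lower bound below uses distributions with at least $k$ optimal actions. Theorems 1–3 therefore also hold for the ordinary regret, under the promise that at least $k$ actions are optimal.

We do not determine the exact dependence on $K$ and $k$ in Theorem 1. The dependence on $\alpha$ remains open in Theorem 2 when $d=o(\alpha)$, and in Theorem 3 when $k-\alpha=o(\alpha)$. Adversarial losses on a fixed, known graph are also left open.

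## 3 Lower Bounds for Stochastic Losses

Both constructions give each action $u$ a price $\delta(u)$, proportional to the gap it might have. We stop the game when the total price of the actions played reaches a budget. Until then, the learner has too few observations to tell which gaps are real.

**Theorem 5.** *Let $G_t=G$ on all rounds and $r=\rho_k(G)$. For every learner there is a loss distribution with at least $k$ optimal actions under which $\mathrm R_{T,k}\ge T^{\beta_r}/(8(k+2)^4)$.*

*Proof.* Let $X=T^{\beta_r}$. If $r$ is finite, take a blind spot $B$ of size $k$ and depth $r$, with its action $a$ and labeling $h$. Using (3) with $H=T$, set $\delta(v)=\epsilon_{h(v)}$ on $B$, $\delta(a)=\epsilon_r$, and $\delta=1$ elsewhere. If $r=\infty$, take any $B$ of size $k$, any $a\notin B$, and $\delta\equiv T^{-1/2}$. In both cases $X/T=\delta(a)\le\delta(u)\le1$ for all $u$, and
$$
\delta(u)\ge X\delta(v)^2\qquad\text{for every edge }u\to v\text{ with }v\in B. \tag{5}
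$$

Let $S=B\cup\{a\}$. Actions outside $S$ always have loss $1$, and actions in $S$ have independent Bernoulli losses. We use $k+2$ distributions:

- Under $\mathbb P_0$, all means in $S$ equal $1/2$.
- Under $\mathbb P_v$, for $v\in B$, the mean of $v$ is raised by $\delta(v)/4$.
- Under $\mathbb P_a$, all means in $B$ are lowered by $\delta(a)/4$.

Each has at least $k$ optimal actions. For $u\in S$, the gap of $u$ under $\mathbb P_u$ is $\delta(u)/4$. Under $\mathbb P_0$, every $u\notin S$ has gap $1/2\ge\delta(u)/4$.

Let $\lambda=(k+2)^{-3}$, and let $\sigma$ be the first round with $\sum_{t\le\sigma}\delta(v_t)\ge\lambda X$. Since $\delta\ge X/T$, we have $\sigma\le T$. For $u\in S$, let $\phi_u$ be the fraction of this sum contributed by $u$, and let $\phi_0$ be the fraction contributed by $V\setminus S$. These fractions are determined by the learner's random seed and her observations before round $\sigma$.

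By (5), each $v\in B$ is observed at most $\lambda/\delta(v)^2$ times before round $\sigma$. For $0\le x\le1/4$,
$$
D_{\rm KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac12\pm x)\big)=-\tfrac12\log(1-4x^2)\le4x^2 .
$$
By the chain rule, the divergence of $\mathbb P_0$ from any $\mathbb P_i$, restricted to the seed and these observations, is at most $k\lambda/4$. Pinsker's inequality bounds the total variation distance by $\sqrt{k\lambda/8}\le1/(2(k+2))$.

The $k+2$ fractions sum to one, so some $i$ has $\mathbb E_0\phi_i\ge1/(k+2)$. Then $\mathbb E_i\phi_i\ge1/(2(k+2))$, and the regret under $\mathbb P_i$ is at least $\frac14\lambda X\,\mathbb E_i\phi_i\ge X/(8(k+2)^4)$. ∎

To obtain the dependence on $\alpha$ we use random graphs, which prevent the learner from choosing whom to observe. The following lemma is proved in Section 6.1.

**Lemma 6.** *Let $G$ be a random graph, let $S\subseteq V$ have size $m>k$, and let $W>0$. Suppose that $\delta:V\to[W/T,1]$ satisfies*
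$$
\mathbb P(u\to v)\,\delta(v)^2\le\delta(u)/W\qquad\text{for all }u\in V,\ v\in S.
$$
*Then for every learner there are graphs $G_1,\dots,G_T$ in the support of $G$, and a loss distribution with at least $k$ optimal actions, such that*
$$
\mathrm R_{T,k}\ge\frac{(1-k/m)\,W}{256\lceil\log_2(12m)\rceil}.
$$

*Proof of the lower bounds in Theorem 2.* Let $S$ be the union of disjoint levels $L_0,\dots,L_r$, each of size $\alpha$. Split $S$ uniformly at random into $\alpha$ chains, each containing one action from every level. Within a chain, each action points to all actions of higher level. Each action outside $S$ receives an edge from every other action and has no edge into $S$.

An independent set either contains at most one action per chain or is a single action outside $S$. So these graphs lie in $\mathcal G_\alpha$. Since $K>|S|$, any $k$ actions of $S$ form a blind spot of depth at most $r$. With (2), this gives $\min_{G\in\mathcal G_\alpha}\rho_k(G)=r$.

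Now use (3) with $H=T/\alpha$. Set $W=\alpha X$, $\delta=\epsilon_j$ on $L_j$, and $\delta=1$ outside $S$. Then $\delta\ge\epsilon_r=W/T$. An action $v\in L_j$ is seen only by actions $u$ of lower level, by each with probability $1/\alpha$. For such $u$,
$$
\epsilon_j^2/\alpha=\epsilon_{j-1}/W\le\delta(u)/W .
$$
Lemma 6 applies with $m=(r+1)\alpha$, and $(1-k/m)W=dX/(r+1)$. ∎

*Proof of the lower bound in Theorem 3.* Assign each action independently and uniformly to one of $\alpha$ cliques without self-loops. Each edge has probability at most $1/\alpha$. Apply Lemma 6 with $m=2k$, $W=\sqrt{\alpha T}$ and $\delta\equiv\sqrt{\alpha/T}$. ∎

## 4 Algorithms for Stochastic Losses

Let $\Lambda=\log(2KT^2)$. Let $n_t(v)$ be the number of observations of $v$ before round $t$, and let $\hat\mu_t(v)$ be their average, or $0$ if there are none. Define
$$
w_t(v)=\sqrt{\frac{\Lambda}{n_t(v)+1}},\qquad \mathrm{lcb}_t=\hat\mu_t-w_t,\qquad\mathrm{ucb}_t=\hat\mu_t+w_t .
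$$
Whether $v$ is observed on round $t$ does not depend on $\ell_t$, so its successive observations are i.i.d. By Hoeffding's inequality and a union bound over actions and sample sizes, the event
$$
\mathcal E=\{\mathrm{lcb}_t(v)\le\mu(v)\le\mathrm{ucb}_t(v)\text{ for all }t,v\}
$$
has probability at least $1-2KTe^{-\Lambda}=1-1/T$.

An optimistic algorithm would play an unobservable action forever. Our first algorithm instead plays each action with probability inversely proportional to an upper bound on its gap. The bound is the index used by Gabillon et al. (2012) for best-arm identification, and the sampling rule is a form of inverse gap weighting (Abe and Long, 1999).

> **Algorithm 1.** On each round $t$:
>
> 1. For each $u$, let $g_t(u)$ be $\mathrm{ucb}_t(u)$ minus the $k$-th smallest value of $\mathrm{lcb}_t$ on $V\setminus\{u\}$.
> 2. Let $c_t(u)$ be $g_t(u)$ clipped to $[1/T,1]$, and let $Z_t=\sum_u1/c_t(u)$.
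> 3. Play $u$ with probability $1/(c_t(u)Z_t)$.

**Theorem 7.** *Let $1\le r<\infty$, and suppose that $\rho_k(G_t)\ge r$ for all $t$. Then Algorithm 1 satisfies $\mathrm R_{T,k}\le1+4K(1+rK\Lambda)\,T^{\beta_r}$.*

This gives the upper bound in Theorem 1. The case $r=0$ is trivial, and otherwise we apply Theorem 7 with $\min\{r,r_T\}$ and use (4). The lower bound in Theorem 1 is Theorem 5.

The proof needs a deterministic fact about the indices, which we verify in Section 6.2.

**Lemma 8.** *On every round, either $c_t(u)=1/T$ for some $u$, or there are a set $B$ of $k$ actions and an action $a\notin B$ with*
$$
\max\{c_t(v),c_t(a)\}\le4w_t(v)\qquad\text{for all }v\in B.
$$

*Proof of Theorem 7.* If $\mu(u)>\mu_{(k)}$, then $k$ actions other than $u$ have means at most $\mu_{(k)}$. Hence, on $\mathcal E$, we have $\mu(u)-\mu_{(k)}\le c_t(u)$ for all $u$. It follows that
$$
\mathrm R_{T,k}\le1+\mathbb E\sum_tc_t(v_t)=1+K\,\mathbb E\sum_t\frac1{Z_t}. \tag{6}
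$$

Use (3) with $H=T$. Call $v$ *resolved* if $w_t(v)\le\epsilon_r$. Otherwise, let $h_t(v)$ be the least $j\in\{0,\dots,r-1\}$ with $w_t(v)>\epsilon_{j+1}$, so that $\min\{1,w_t(v)\}\le\epsilon_{h_t(v)}$.

Award a credit of $\epsilon_{h_t(v)}$ whenever an unresolved action $v$ is observed. An action is observed at most $\Lambda/\epsilon_{j+1}^2$ times while its label is $j$. By (3), the total credit is at most $rK\Lambda X$. We claim that
$$
1/Z_t\le4\epsilon_r+4\,\mathbb E[\text{credit on round }t\mid\text{past}]. \tag{7}
$$

Since $1/Z_t\le\min_uc_t(u)$ and $1/T\le\epsilon_r$, the claim holds in the first case of Lemma 8. It also holds if the set $B$ of that lemma contains a resolved action.

Otherwise, $h_t$ maps $B$ into $\{0,\dots,r-1\}$. As $\rho_k(G_t)\ge r$, either $a$ has an edge into $B$, or $h_t$ violates (1). So $G_t$ has an edge $u\to v$ with $v\in B$ such that one of the following holds:

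- $u=a$;
- $h_t(v)=0$;
- $u\in B$ and $h_t(u)\ge h_t(v)$.

In each case, Lemma 8 and $c_t\le1$ give $c_t(u)\le4\epsilon_{h_t(v)}$. The expected credit is therefore at least $\epsilon_{h_t(v)}/(c_t(u)Z_t)\ge1/(4Z_t)$, which proves (7).

Summing (7) and using $T\epsilon_r=X$ gives $\mathbb E\sum_t1/Z_t\le4X(1+rK\Lambda)$. The theorem follows from (6). ∎

### 4.1 Bounds in terms of the independence number

A natural approach is to run the elimination algorithm of Cohen et al. (2016) and end each phase once at most $\alpha$ actions still need samples. This can be slow. If $\alpha+1$ actions remain and span a single random edge, each is observed only about once in $\alpha^2$ rounds. We avoid the wait by merging insufficiently sampled actions into mixtures.

A *bundle* is a probability distribution $b$ on $V$, with mean loss $\mu(b)=\sum_vb(v)\mu(v)$. Fix a set $V^\star$ of $k$ actions with the smallest means, and call a bundle *good* if it is supported on $V^\star$. The procedure BundleSample, given in Section 4.2, has the following guarantee. For the analysis we extend the game beyond round $T$ with complete graphs, so that every call finishes.

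**Lemma 10** (stated here, proved in Section 4.2). *Suppose that all graphs lie in $\mathcal G_\alpha$. Given bundles with disjoint supports and an integer $n\ge1$, BundleSample returns bundles $b$ with disjoint supports and estimates $\hat\mu(b)$. Conditionally on the past:*

1. *The number of good outputs is at least the number of good inputs minus $\alpha$.*
2. *For any $\epsilon>0$, all outputs satisfy $|\hat\mu(b)-\mu(b)|\le\epsilon$ with probability at least $1-2Ke^{-2n\epsilon^2}$.*
3. *The expected number of rounds is at most $8\alpha n(1+\log(2nK))$. On each round, the action is drawn from a mixture of the input bundles.*

> **Algorithm 2.** Input: $\alpha$, $r$, $T$. Use (3) with $H=T/\alpha$. Let $\mathcal B_0$ consist of the $K$ point masses, and set $\theta=\infty$. For $j=1,\dots,r$:
>
> 1. Run BundleSample on $\mathcal B_{j-1}$ with $n_j=\lceil\Lambda/\epsilon_j^2\rceil$.
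> 2. For each output $b$ in turn, if $\hat\mu(b)+\epsilon_j<\theta$, set $\theta=\hat\mu(b)+\epsilon_j$ and make $b$ the incumbent.
> 3. Let $\mathcal B_j$ consist of the outputs with $\hat\mu(b)-\epsilon_j\le\theta$.
>
> Draw all remaining actions from the incumbent.

**Theorem 9.** *If $r\ge1$, $k>r\alpha$, $T\ge\alpha$ and all graphs lie in $\mathcal G_\alpha$, then Algorithm 2 satisfies $\mathrm R_{T,k}=O\big(r\Lambda^2\alpha(T/\alpha)^{\beta_r}\big)$.*

As before, using $\min\{r,r_T\}$ phases gives the upper bound in Theorem 2.

*Proof.* Call phase $j$ *accurate* if all its estimates have error at most $\epsilon_j$. Each phase is inaccurate with probability at most $1/T$. The rounds that follow an inaccurate phase therefore contribute at most $r$ to the regret.

Suppose that phases $1,\dots,j$ are accurate. We claim that $\theta\le\mu_{(k)}+2\epsilon_j$ after phase $j$. If step 3 discarded a good bundle $b$ in some phase $i<j$, then from that point on
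$$
\theta<\hat\mu(b)-\epsilon_i\le\mu(b)\le\mu_{(k)} .
$$
Otherwise, phase $j$ outputs at least $k-j\alpha\ge1$ good bundles, and any one of them gives the claim.

Consequently, the incumbent has mean at most $\theta\le\mu_{(k)}+2\epsilon_j$. Every $b\in\mathcal B_j$ has $\mu(b)\le\theta+2\epsilon_j\le\mu_{(k)}+4\epsilon_j$, and this last bound is trivial for $j=0$. Hence
$$
\mathrm R_{T,k}\le r+2\epsilon_rT+\sum_{j=1}^r4\epsilon_{j-1}\cdot8\alpha n_j\big(1+\log(2n_jK)\big).
$$
By (3), $\epsilon_rT=\alpha X$ and $\epsilon_{j-1}n_j\le2\Lambda X$. Also $n_j\le2\Lambda T^2$, so each logarithm is $O(\Lambda)$. ∎

### 4.2 Sampling scheme for bundles

To *probe* a collection $U$ of bundles, draw a representative $x_b\sim b$ independently for each $b\in U$, and play a uniformly random representative. A bundle $b\in U$ is *hit* if $x_b$ is observed. To *record* the hit is to store the pair $(x_b,\ell_t(x_b))$ with $b$. Let $n_b$ be the number of records of $b$.

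> **BundleSample.** Let $U$ be the input collection. Whenever $n_b$ reaches $n$, the bundle $b$ leaves $U$ and forms a group by itself.
>
> 1. While $|U|>2\alpha$, probe $U$ and record all hits.
> 2. Erase the records of the bundles still in $U$. While $\sum_{b\in U}n_b<2n(|U|-\alpha)$, probe $U$ and record only the first hit in a fixed order, if there is one.
> 3. Form $\max\{0,|U|-\alpha\}$ disjoint groups of bundles from $U$, each with at least $n$ records in total.
> 4. For every group, output the empirical distribution of its recorded actions, together with the average of its recorded losses.

Step 1 adapts AlphaSample. Step 3 can be done greedily: each bundle in $U$ has fewer than $n$ records, so a group that is closed on reaching $n$ records has fewer than $2n$.

We use two standard facts. The first is Turán's theorem, used in the same way by Cohen et al. (2016). If a graph has independence number at most $\alpha$, then the number $e$ of adjacent unordered pairs among any $m$ vertices satisfies
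$$
e\ge m(m-\alpha)/(2\alpha). \tag{8}
$$
Second, if $Y_0\ge\dots\ge Y_{\tau-1}\ge y>0$ and $0\le Y_\tau\le Y_{\tau-1}$, then
$$
\sum_{t<\tau}\frac{Y_t-Y_{t+1}}{Y_t}\le1+\log\frac{Y_0}{y}. \tag{9}
$$
Indeed, the last term is at most $1$, and every other term is at most $\log(Y_t/Y_{t+1})$.

*Proof of Lemma 10.* The groups are disjoint, and each output is supported within the supports of its group. So the outputs have disjoint supports. There are at least as many outputs as inputs minus $\alpha$. Every output that is not good comes from a group containing an input that is not good. This proves the first claim.

The choices made by the procedure never depend on loss values. Condition on the past and on its random draws, which fixes the groups and the recorded rounds and actions. The records of a group come from distinct rounds, because a bundle gets at most one record per round and step 2 makes at most one record per round in total. The losses recorded in a group are therefore independent, and their average has the same mean as the output bundle. Hoeffding's inequality and a union bound give the second claim.

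For the third claim, consider the two loops separately.

In step 1, let $Y=\sum_{b\in U}(n-n_b)\le n|U|$. The representatives are distinct, so by (8) the expected number of hits is at least $(|U|-\alpha)/(2\alpha)\ge|U|/(4\alpha)$. Each hit lowers $Y$ by one.

In step 2, let $s=|U|-\alpha$ and $Y=\max\{0,2ns-\sum_{b\in U}n_b\}$. While the loop runs, $1\le Y\le2ns$. The representatives with no edge to another representative form an independent set, so at least $s$ representatives have such an edge. A record is thus made with probability at least $s/(2\alpha)$. It lowers $Y$ by at least one, also when its bundle then leaves $U$.

In both loops the expected relative decrease of $Y$ per round is at least $1/(4\alpha n)$, and $1\le Y\le2nK$ while the loop runs. Taking expectations in (9) bounds the expected length of each loop by $4\alpha n(1+\log(2nK))$. Finally, a probe draws its action from the uniform mixture of $U$. ∎

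### 4.3 Undirected graphs

An undirected edge can be used from whichever end is better understood. The learner does not know the edges, but she gets this effect by playing actions in proportion to how often she has seen them.

*Proof of the upper bound in Theorem 3.* Let $A=\alpha k/(k-\alpha)$. We may assume $T\ge A$, since otherwise the bound is trivial. Let $N$ be the least power of two with $N\ge T/A$, and let $\theta_t=\min_{s\le t,\,v\in V}\mathrm{ucb}_s(v)$.

Run phases $n=1,2,4,\dots,N$, each starting with $U=V$. Before each round, remove from $U$ every $v$ with $n_t(v)\ge n$ or $\mathrm{lcb}_t(v)>\theta_t$. If $|U|<k$, end the phase. Otherwise play $u\in U$ with probability $x_u/Z$, where $x_u=n_t(u)+1$ and $Z=\sum_{v\in U}x_v$. After the last phase, commit to the action that attained $\theta_t$.

Suppose that $\mathcal E$ holds. When phase $n$ ends, some member of $V^\star$ has been removed, and either reason for its removal gives $\theta_t\le\mu_{(k)}+2\sqrt{\Lambda/n}$. So the final action costs at most $2T\sqrt{\Lambda/N}\le2\sqrt{\Lambda AT}$ in total.

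During phase $n$ we have $\theta_t\le\mu_{(k)}+2\sqrt{2\Lambda/n}$, by the previous phase or, for $n=1$, because $\theta_1=\sqrt\Lambda$. Every $u\in U$ has $x_u\le n$, and hence
$$
\mu(u)\le\theta_t+2w_t(u)\le\mu_{(k)}+5w_t(u).
$$
The failure of $\mathcal E$ costs at most $1$. It remains to bound the sum over the phases of
$$
\mathbb E[5w_t(v_t)\mid\text{past}]\le5\sqrt{\Lambda n}\,|U|/Z .
$$

Within phase $n$, let $Y=\sum_{v\in U}\sum_{i=x_v}^n1/i$. While the phase runs, $1/n\le Y\le|U|(1+\log n)$. Observing $v\in U$ lowers $Y$ by $1/x_v$, and removals never raise it. Summing over adjacent pairs in $U$ and using (8) with $|U|\ge k$, the expected decrease is at least
$$
\frac1Z\sum_{\{u,v\}}\Big(\frac{x_u}{x_v}+\frac{x_v}{x_u}\Big)\ge\frac{|U|(|U|-\alpha)}{\alpha Z}\ge\frac{|U|^2}{AZ}.
$$
The expected relative decrease is therefore at least $|U|/(AZ(1+\log n))$. By (9), the expected sum of $|U|/Z$ over the phase is $O(A\Lambda^2)$. Phase $n$ thus costs $O(A\sqrt n\,\Lambda^{5/2})$. Summing over the powers of two up to $N\le2T/A$ gives $O(\sqrt{AT}\,\Lambda^{5/2})$. ∎

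## 5 Beyond Stochastic Losses

Cohen et al. (2016) correlated the graphs with the losses to force regret $T/16$ on two strongly observable actions. We apply their idea to all $K$ actions at once, and add a random tournament to keep the independence number at $1$.

*Proof of Theorem 4.* Draw a uniformly random set $V^\star$ of $k$ actions. Let $y_v=0$ on $V^\star$ and $y_v=1$ elsewhere. On each round, draw a fresh uniformly random tournament on $V$. Then, independently for each $v$, choose its loss and incoming edges as follows.

| Probability | $\ell_t(v)$ | Actions that see $v$ |
|---|---|---|
| $2/5$ | $1-y_v$ | all actions |
| $2/5$ | $y_v$ | $v$ and its in-neighbors in the tournament |
| $1/5$ | $y_v$ | all actions except $v$ |

Every such graph is strongly observable. It contains the tournament, so its independence number is $1$.

Fix the action $u$ played. Whether or not $v=u$, the learner sees loss $0$ for $v$ with probability $2/5$, sees loss $1$ with probability $2/5$, and sees nothing otherwise. These outcomes are independent across $v$, since they involve different pairs of the tournament. Her feedback, and hence her play, is independent of $V^\star$.

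The mean loss is $2/5$ on $V^\star$ and $3/5$ elsewhere, so her expected total loss is $\frac25T+(1-k/K)T/5$. The $k$-th smallest cumulative loss is at most the largest one in $V^\star$. By Hoeffding's lemma, the latter has expectation at most $\frac25T+\sqrt{(T/2)\log k}$. Some realization of the losses and graphs therefore forces the claimed regret. ∎

## 6 Additional proofs

### 6.1 Proof of Lemma 6

Let $d=m-k$, $\gamma=d/(8m)$, $q=\lceil\log_2(12m)\rceil$ and $\eta_v=\delta(v)/(2q)$. Draw the graphs as independent copies of $G$. Independently, place each $v\in S$ in a set $F$ with probability $\gamma$.

Actions outside $S$ have loss $1$. Actions in $S$ have independent Bernoulli losses, with mean $(1+\eta_v)/2$ on $F$ and $1/2$ on $S\setminus F$. When $|F|\le d$, at least $k$ actions have the optimal mean $1/2$. By averaging, it suffices to prove the stated bound for
$$
J=\mathbb E\Big[\mathbf 1\{|F|\le d\}\sum_{t=1}^T\big(\mu(v_t)-\tfrac12\big)\Big].
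$$

Let $\sigma\le T$ be the first round with $\sum_{t\le\sigma}\delta(v_t)\ge W$. Let $\mathcal F_t$ be generated by the learner's seed and her observations before round $t$.

For $v\in S$, let $Q_t(v)$ be the product of one factor $1+\eta_v$ for each loss $1$ of $v$ observed before round $t$, and one factor $1-\eta_v$ for each such loss $0$. The likelihood of $F$ is proportional to $\prod_{v\in F}Q_t(v)$. Given $\mathcal F_t$, the events $\{v\in F\}$ are therefore independent, with probabilities
$$
\frac{\gamma Q_t(v)}{\gamma Q_t(v)+1-\gamma}.
$$
This is at least $\gamma/2$ when $Q_t(v)\ge1/2$.

We first show that no $Q_t(v)$ is likely to fall below $1/2$ by round $\sigma$. Condition on $F$. A loss of $1$ has probability at least $1/2$, so an observation of $v$ multiplies $Q_t(v)^{-q}$ by a factor whose mean is at most
$$
\frac{(1+\eta_v)^{-q}+(1-\eta_v)^{-q}}2\le1+\frac{q(q+1)\eta_v^2}{2(1-\eta_v)^{q+2}}\le1+4q^2\eta_v^2=1+\delta(v)^2 .
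$$
Here we used Taylor's theorem and $(1-\eta_v)^{q+2}\ge(1-\frac1{2q})^{2q}\ge\frac14$. By the hypothesis on the edge probabilities,
$$
Q_t(v)^{-q}\exp\Big(-\frac1W\sum_{s<t}\delta(v_s)\Big)
$$
is a nonnegative supermartingale starting at $1$. Its exponential factor is at least $1/e$ for $t\le\sigma$. By the maximal inequality and a union bound, the probability that $Q_t(v)<1/2$ for some $v\in S$ and $t\le\sigma$ is at most $me2^{-q}<1/4$.

Next, $M_t=\mathbb P(|F|\ge d\mid\mathcal F_t)$ is a martingale with $M_1\le\gamma m/d=1/8$. The probability that it ever exceeds $1/2$ is at most $1/4$.

Let $\mathcal A_t\in\mathcal F_t$ be the event that $M_t\le1/2$ and $Q_t(v)\ge1/2$ for all $v\in S$. With probability at least $1/2$, it holds for all $t\le\sigma$. On $\mathcal A_t$, posterior independence gives, for $v\in S$,
$$
\mathbb P(v\in F,\ |F|\le d\mid\mathcal F_t)=\mathbb P(v\in F\mid\mathcal F_t)\,\mathbb P(|F\setminus\{v\}|<d\mid\mathcal F_t)\ge\frac\gamma4 .
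$$
An action $v\in F$ has mean $\frac12+\delta(v)/(4q)$. So on $\mathcal A_t$,
$$
\mathbb E\big[\mathbf 1\{|F|\le d\}(\mu(v_t)-\tfrac12)\,\big|\,\mathcal F_t\big]\ge\frac{\gamma\,\delta(v_t)}{16q}.
$$
This also holds when $v_t\notin S$, since the left side is then at least $1/4$. All terms of $J$ are nonnegative, and therefore
$$
J\ge\frac{\gamma}{16q}\,\mathbb E\sum_{t=1}^T\mathbf 1_{\mathcal A_t}\delta(v_t)\ge\frac{\gamma W}{32q}=\frac{(1-k/m)W}{256q}.\qquad∎
$$

### 6.2 Proof of Lemma 8

We drop the index $t$. Suppose that no action has $c(u)=1/T$, so that $0<c(u)\le g(u)$ for all $u$. Let $u_1,\dots,u_{k+1}$ be the actions with the smallest lower confidence bounds, in nondecreasing order. Set
$$
\Delta=\mathrm{lcb}(u_{k+1})-\mathrm{lcb}(u_k)\ge0,\qquad \omega=\min_{i\le k}w(u_i).
$$
The definition of $g$ gives
$$
g(u_i)\le2w(u_i)-\Delta\quad(i\le k),\qquad g(u_{k+1})=2w(u_{k+1})+\Delta .
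$$
Since $g$ is positive, $\Delta<2\omega$. Thus $c(u_i)\le2w(u_i)$ for $i\le k$, and $c(u_{k+1})\le2w(u_{k+1})+2\omega$.

If $w(u_{k+1})\le\omega$, take $a=u_{k+1}$ and $B=\{u_1,\dots,u_k\}$. Then $c(a)\le4\omega\le4w(v)$ for all $v\in B$.

Otherwise, let $a$ be an action $u_i$ with $i\le k$ and $w(u_i)=\omega$, and let $B=\{u_1,\dots,u_{k+1}\}\setminus\{a\}$. Then $c(u_{k+1})\le4w(u_{k+1})$, and $c(a)\le2\omega\le2w(v)$ for all $v\in B$. ∎
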